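# Multi-Party Campaigning with Unboundedly Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the campaigning game of Koutecký and Talmon, competing bribers take turns swapping adjacent candidates in votes at unit cost, and one briber wants her candidate to win whatever the others do. The game is fixed-parameter tractable in the numbers of candidates and rounds together. For unboundedly many rounds, they conjectured that constant budgets keep it tractable and that varying budgets make it NP-hard with constantly many candidates. We prove both conjectures, the second in a stronger form.

Suppose that the rule is Borda, that voter counts are given in binary, and that in each round all $k$ bribers receive the same budget, which expires with the round. For $k=2$ the game is fixed-parameter tractable in the number of candidates. For every fixed $k\ge3$ it is PSPACE-complete for a (large) constant number of candidates. For two bribers with individual budgets and constantly many candidates, it is PSPACE-complete with only two budget values, and EXPTIME-complete when the budgets are given succinctly as arithmetic progressions. With individual budgets and voters listed one by one, it is W[1]-hard in the number of candidates.

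## 1 Introduction

Bribery with unweighted voters and unit costs is usually easy when there are few candidates. Voters with equal preferences are interchangeable, so the election is a vector of small dimension and integer programming applies [4, 11]. Koutecký and Talmon [13] extended this principle to several bribers who respond to each other over $\ell$ rounds. Using Presburger arithmetic, they showed that finding a winning strategy is fixed-parameter tractable (FPT) in $m+\ell$, where $m$ is the number of candidates.

They asked whether $\ell$ is needed in the parameter, and made two conjectures about their basic model, which has the Borda rule and unit-cost swaps. The first is that the problem is FPT in $m$ alone if the budget is the same in every round. The second is that it is NP-hard for constantly many bribers and candidates if the budgets change between rounds.

The second conjecture leaves a reduction little to work with. The election consists of constantly many numbers, and there are no prices, weights, or unbribable voters. All bribers have the same moves, and every move can be undone. The election is evaluated only once, by a fixed system of linear inequalities. We show that a campaign can nevertheless simulate an alternating counter machine, with the sequence of budgets as its program.

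**Our Contributions.** All results concern unit-cost swaps and colluding opponents, as in the basic model of [13]. Voter counts are binary unless stated otherwise.

**(1)** Under Borda, for every fixed $k\ge3$, campaigning with $k$ bribers who have equal budgets within each round is PSPACE-complete for a constant number of candidates. The same holds for two bribers whose individual budgets all lie in $\{B,2B\}$ (Theorem 5). This proves the second conjecture and is our main result.

**(2)** A campaign is equivalent to a single round if the budgets are constant, if there are two bribers with equal budgets within each round, or if unspent money carries over. These cases are FPT in $m$ for every Presburger-definable rule (Theorem 4). This proves the first conjecture, and shows that the condition $k\ge3$ in (1) is needed unless P = PSPACE.

**(3)** Under Borda with individual budgets, the problem is EXPTIME-complete for constant $m$ when the budgets are given by arithmetic progressions. It is W[1]-hard in $m$ when voters and rounds are listed explicitly (Theorems 8 and 9).

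The hardness results also hold when the goal is to become the Condorcet winner.

### 1.1 Related Work

Bribery was introduced by Faliszewski et al. [6], and swap bribery by Elkind et al. [5]. Dorn and Schlotter [4] and Knop et al. [11] gave FPT algorithms in the number of candidates. The hardness results of [6] for constantly many candidates use weighted voters. For a single briber with unit costs under Borda, it suffices to shift the preferred candidate (see, e.g., [12]). The last step of our reduction is a two-player form of this observation.

The closest work is [13], whose model and fixed-round algorithm we use. We know of no earlier progress on its two conjectures. Hemaspaandra et al. [10] obtained PSPACE-completeness for online bribery under specially constructed rules. There, a single briber makes irrevocable decisions about voters who arrive one at a time.

Some other games on few counters are known to be hard, such as robot games [2] and multidimensional subtraction games [9]. In these a player generally cannot undo the opponent's move. Ani et al. [1] study a game with shared reversible moves, but forbid immediate undoing by a ko rule. Campaigning has no such rule.

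The cancellation identity behind our positive result is not new. It is a standard property of dilations and erosions [14], and Gassiat et al. [8] use a continuous counterpart to remove oscillations from the paths that drive Hamilton–Jacobi equations.

## 2 Pile Games Simulate Counter Machines

We write $[i,j]=\{i,\dots,j\}$, $[j]=[1,j]$, and $z^+=\max\{z,0\}$. This section develops a general tool and does not involve elections.

A *position* is a vector $\mathbf x\in\mathbb Z^d$ giving the numbers of chips on $d$ piles. We write $x(S)=\sum_{i\in S}x_i$ and call $x([d])$ the *level*. A *ceiling* is a formula built with $\wedge$ and $\vee$ from atoms $x(S)\le t$, where $t\in\mathbb Z$. A *floor* is built in the same way from atoms $x(S)\ge t$. Removing chips preserves a ceiling, adding chips preserves a floor, and the negation of a floor is a ceiling.

**Definition (Pile games).** A pile game has a start position, a ceiling, and a *schedule* $(a_1,b_1,\dots,b_{\ell-1},a_\ell)$ of positive integers, whose sum is its *volume*. In round $j$, Alice adds exactly $a_j$ chips to piles of her choice. Then, if $j<\ell$, Bob removes exactly $b_j$ chips. Alice loses as soon as one of her moves ends in a position violating the ceiling. She wins if she survives her last move. We use three variants.

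- In a *two-sided* game, piles may be negative. There is also a floor, which holds at the start. Bob loses as soon as one of his moves violates it.
- In a *bounded* game there is no floor, and pile $i$ must stay between $0$ and a *capacity* $n_i$. Alice loses if she cannot move. The start level is at least $\sum_j b_j$, so Bob can always move.
- A *nested* game is a bounded game whose ceiling is a conjunction of clauses
$$x(S)\le t\ \vee\ x(S')\le t',\qquad S\subseteq S'.$$

The *shape* of a game consists of $d$ and its formulas with the thresholds erased.

**Definition (Machines).** A *machine* has $r$ counters and instructions $e\in[0,q-1]$. Instruction $e$ is a Boolean combination $\rho_e(\mathbf v,\mathbf v',\mathbf v'')$ of linear inequalities with integer coefficients, where $\mathbf v,\mathbf v',\mathbf v''\in\mathbb Z^r$.

A *program* consists of a vector $\mathbf v_0$ and instructions $e_1,\dots,e_\ell$. In round $j$, Alice names $\mathbf v',\mathbf v''$ with $\rho_{e_j}(\mathbf v_{j-1},\mathbf v',\mathbf v'')$, and Bob picks $\mathbf v_j\in\{\mathbf v',\mathbf v''\}$. Alice wins if she completes all $\ell$ rounds. The program is *$U$-bounded* if $\mathbf v_0$ and all vectors that can be named in any play have entries in $[-U,U]$.

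"Alice wins a game" means that she has a winning strategy. All constants below are computable from the machine, shape, and parameters on which they depend.

**Theorem 1.** *Fix a machine and an integer $\varphi\ge1$. There are a two-sided shape and integers $A\ge1$, $G\ge q$ with the following property. For a $U$-bounded program with $U\ge2q$, put*
$$g_1=GU,\qquad g_{j+1}=\varphi g_j+qU,\qquad h_j=g_j+e_jU,$$
$$a_j=(A+1)h_j,\qquad b_j=h_j+Ah_{j+1}.\tag{1}$$
*Then some game of that shape with this schedule has the same winner as the program. Its thresholds and start position are computable in polynomial time from $\mathbf v_0$, $e_1$, and $U$.*

**Remark.** The counters are stored on a "card". Alice can reach the prescribed level only by writing all successor cards. Bob can reach his prescribed level only by erasing all cards but one. He cannot keep the old card, because its floor is too high, and this is what prevents him from undoing her move.

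*Proof of Theorem 1.* Note that
$$qU\le g_j\le h_j<g_j+qU\le g_{j+1}.\tag{2}$$
Let $\kappa=\varphi+2$, and let $\mu\ge\kappa$ bound the absolute values of the coefficients of the machine.

A *card* is a vector $(\mathbf v,g,h)\in\mathbb Z^{r+2}$. A *slot* has $\mu$ *positive* and $\mu$ *negative* piles for each of the $r+2$ coordinates. It *holds* a card if every positive pile equals the corresponding coordinate and every negative pile equals its negative. The game has $2q+1$ slots and one more pile $w$. Let $\nu$ be the number of piles outside any one slot, and set $A=\kappa\nu$ and $G=q\nu$.

The ceiling is the conjunction of three conditions.

- **(C1)** A positive and a negative pile of the same slot and coordinate always sum to at most $0$.
- **(C2)** If a slot holds $(\mathbf v,g,h)$, then $w\le h$.
- **(C3)** If every slot holds a card, then one card $(\mathbf v,g,h)$ is the *parent* of the others. This means that $h=g+eU$ for an instruction $e$, and that the other cards, the *children*, are
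$$(\mathbf v',\hat g,\hat g+iU),\quad(\mathbf v'',\hat g,\hat g+iU)\qquad(i\in[0,q-1]),$$
where $\hat g=\varphi g+qU$ and $\rho_e(\mathbf v,\mathbf v',\mathbf v'')$ holds.

These can be written as a ceiling. Under (C1), every slot has sum at most $0$, with equality exactly when it holds a card. So "the slot holds no card" is the atom saying that its sum is at most $-1$. The conclusion of (C3) is a Boolean combination of linear inequalities in the entries of the cards, with coefficients in $[-\mu,\mu]$. After pushing negations inward, each inequality becomes an atom $x(S)\le t$, where $S$ contains the appropriate number of positive or negative piles for each entry. The inequality $w-h\le0$ is handled in the same way.

The floor says that some slot has sum at least $0$ and every pile outside that slot is at least $-\kappa h$. Here $\kappa h$ stands for the sum of $\kappa$ fixed positive piles of the slot's last coordinate. Condition (C1) holds whenever the floor is tested, so the slot in question holds a card.

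Call a position *regular for round $j$ with vector $\mathbf v$* if one slot holds $(\mathbf v,g_j,h_j)$ and every other pile equals $-\kappa h_j$. The game starts in a regular position for round $1$ with vector $\mathbf v_0$. By (1), the level is $h_j$ after Alice's $j$-th move and $-Ah_{j+1}$ after Bob's. The theorem follows by induction from the next two claims.

**Alice's move.** *Consider a regular position for round $j$ whose vector $\mathbf v$ arises in a play of the program. The moves that respect the ceiling are exactly those that set $w=h_j$ and fill the other slots with the children for some $\mathbf v',\mathbf v''$ satisfying $\rho_{e_j}(\mathbf v,\mathbf v',\mathbf v'')$.*

By (C1), Alice cannot add to the old card. By (C2), $w\le h_j$. To reach level $h_j$, she must therefore set $w=h_j$ and make every slot hold a card. Suppose the old card were a child of some $(\mathbf v^\circ,g^\circ,h^\circ)$. Then $\varphi g^\circ+qU=g_j$, so $g^\circ\ge0$ and $h^\circ<g^\circ+qU\le g_j\le w$. This contradicts (C2). Hence the old card is the parent, and its instruction is $e_j$.

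Conversely, all entries of the children have absolute value at most $g_{j+1}+qU\le\kappa h_j$, so Alice can write them by adding chips. The children satisfy (C2) because $h_j<g_{j+1}$.

**Bob's move.** *After such a move with $j<\ell$, Bob can reach a regular position for round $j+1$ with either of $\mathbf v',\mathbf v''$. After any other move, Alice wins.*

Every pile is at least $-\kappa h_j\ge-\kappa h_{j+1}$. So Bob can keep either child with last coordinate $h_{j+1}$ and lower all other piles to $-\kappa h_{j+1}$.

Now consider any move that respects the floor. The slot witnessing the floor is untouched and holds a card with some last coordinate $h^\circ$. The level is at least $-Ah^\circ$, so $h^\circ\ge h_{j+1}$ and the card is a child. If $h^\circ=h_{j+1}$, then all outside piles are at their lower bound and the position is regular.

Otherwise $h_{j+1}+U\le h^\circ<g_{j+1}+qU$. Each outside pile is then at most
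$$-\kappa\nu h_{j+1}+\kappa(\nu-1)h^\circ<\kappa(\nu qU-h_{j+1})\le0.$$
Alice raises $w$ to $h_{j+1}+2q\le h^\circ$. In each of the $2q$ other slots, she raises one pile to $-1$ and the rest to $0$. This reaches level $h_{j+1}$ and respects the ceiling, since only one slot holds a card. If the game ends here, she wins. If not, the floor forces Bob to stay at level at least $-Ah^\circ>-Ah_{j+2}$, so he loses. ∎

Next we remove the floor and bring the ceiling into the form that elections can express.

**Lemma 2.** *For every two-sided shape there are a nested shape and a constant $K$ with the following property. Given a two-sided game of volume $\Omega$ and integers $b\ge K\Omega$, $a\ge Kb$, one can compute in polynomial time a nested game with the same winner. Its schedule is the old one followed by $b,a$, and its total capacity is at most $Ka$.*

*Proof.* **First**, we remove the floor. Translate the $d$ piles so that each starts at $\Omega$, and give them capacity $2\Omega$. This changes only the thresholds, and the bounds never restrict a move. Add an empty pile $z$ of capacity $\Omega$. If $\Phi$ is the ceiling and $\Psi$ the floor, use the new ceiling $\Phi\wedge(z\le0\vee\neg\Psi)$.

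If Bob wins the two-sided game, his strategy keeps $\Psi$ true. Then Alice can never use $z$, and he still wins. If Alice wins, she follows her strategy until Bob violates $\Psi$, and afterwards adds only to $z$. Both $\Phi$ and $\neg\Psi$ then remain true. We obtain an equivalent bounded game of total capacity $M=(2d+1)\Omega$. From now on we call this the old game.

**Second**, we write its ceiling in conjunctive normal form,
$$\bigwedge_{i\in[I]}\ \bigvee_s\ x(Q_{is})\le t_{is},$$
with $J$ atom occurrences in total. For each $i$, add a pile $y_i$ with content and capacity $Y=\Omega+b$. For each pair $(i,s)$, add an empty pile $z_{is}$ of capacity $\Omega+a$. Replace the ceiling by the conjunction, over all $(i,s)$, of the nested clauses
$$y_i\le Y-1\ \vee\ y_i+z_{is}\le Y,\tag{3}$$
$$x(Q_{is})\le t_{is}\ \vee\ x(Q_{is})+z_{is}\le M.\tag{4}$$
Both hold when $z_{is}=0$. While every $y_i$ is full, (3) lets Alice add only to old piles. Take $K=2(d+I+J+1)$. Then $b>M$, $a>M+IY+JM$, and the total capacity is at most $Ka$.

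Suppose Alice wins the old game. She follows her strategy until Bob takes a chip from some $y_i$. Since $b>M$, this happens at the latest in his appended move. The old ceiling held after her last move, so it still holds, and $x(Q_{is})\le t_{is}$ for some $s$. She puts all her remaining chips on $z_{is}$. For this pair the first disjuncts of (3) and (4) stay true, so she wins.

Suppose Bob wins the old game. He follows his strategy until Alice loses outright or violates some old clause $i$. From then on he takes chips only from $y_i$. The old piles never decrease again, so (4) forces $z_{is}\le M$ for all $s$. Clause (3) forces $z_{i's}=0$ for $i'\ne i$. Every position Alice can legally reach thus has level at most $M+IY+JM<a$, and she cannot survive her last move. ∎

## 3 The Campaigning Model

### 3.1 Elections, Swaps, and Societies

**Elections.** There are $m$ candidates, including a preferred candidate $p$. A vote is a linear order of the candidates, with rank $1$ at the top. Under the *Borda rule*, a vote gives $m-\operatorname{rank}(c)$ points to $c$. The *margin* over $c$ is the score of $p$ minus the score of $c$. As in [13], $p$ wins if all its margins are positive.

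**Swaps and Societies.** A *swap* exchanges two adjacent candidates in one vote. A *society* $\mathbf s\in\mathbb N^{m!}$ records how many voters cast each vote. We consider only rules that depend on the society alone, so it makes no difference whether the bribers can tell voters apart. A rule is *Presburger-definable* if "$p$ wins in $\mathbf s$" is expressed by a Presburger formula computable from $m$. Borda is an example.

### 3.2 A Formal Model

There are $k\ge2$ bribers, who move in a fixed order in each round. The first, Alice, wants $p$ to win. The others collude against her, so we merge them into one player, Bob. In round $j$, Alice performs at most $a_j$ swaps, and then Bob performs at most $b_j$ swaps. Unspent budget is lost.

> **Campaigning**
> **Input:** A society $\mathbf s$, a candidate $p$, and a schedule $(a_1,b_1,\dots,a_\ell,b_\ell)$, with all numbers in binary.
> **Question:** Can Alice ensure that $p$ wins after round $\ell$?

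The $k$ bribers have *common budgets* if each receives the same amount $B_j$ in round $j$. In that case $(a_j,b_j)=(B_j,(k-1)B_j)$. The basic model of [13] has $B_1=\dots=B_\ell$.

We use the following result of Koutecký and Talmon [13]. Deciding a Presburger formula, and finding a satisfying assignment, is FPT in its number of symbols and its largest coefficient; the constant terms may be large. Consequently, for a Presburger-definable rule, deciding Campaigning and finding a winning first move is FPT in $m+\ell$.

## 4 Tractable Campaigns via Cancellation

**Lemma 3.** *If $x,y,z$ are consecutive entries of a schedule and $y\le\min\{x,z\}$, then replacing them by the single entry $x-y+z$ does not change the set of societies from which Alice wins.*

*Proof.* For a set $X$ of societies, let $D_aX$ be the set of societies within $a$ swaps of $X$. Let $E_bX$ be the set of societies from which every sequence of at most $b$ swaps ends in $X$. If $W$ is the set where $p$ wins, then Alice wins exactly from $D_{a_1}E_{b_1}\cdots D_{a_\ell}E_{b_\ell}W$.

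The operators are monotone and satisfy $D_aD_{a'}=D_{a+a'}$ and $E_bE_{b'}=E_{b+b'}$. Since swaps are reversible, $D_yE_yX\subseteq X\subseteq E_yD_yX$. Hence $D_yE_yD_y=D_y$ and $E_yD_yE_y=E_y$. Therefore
$$D_xE_yD_z=D_{x-y}(D_yE_yD_y)D_{z-y}=D_{x-y+z},$$
and the same holds with $D$ and $E$ exchanged. ∎

**Theorem 4.** *For every Presburger-definable rule, Campaigning is FPT in $m$ in each of the following cases.*

1. *All rounds have the same budgets $(a,b)$. Here $\ell$ may be given in binary, and $k$ is arbitrary.*
2. *There are two bribers with common budgets.*
3. *The budgets are arbitrary, but unspent budget carries over to later rounds.*

*Proof.* In each case we find an equivalent single round, to which the result of [13] applies.

In case 1, repeated use of Lemma 3 gives the round $(a,\ b+(\ell-1)(b-a))$ if $a\le b$. If $a\ge b$, it gives $(a+(\ell-1)(a-b),\ b)$.

In case 2, Lemma 3 merges two consecutive rounds $(B,B)$ and $(B',B')$ into the larger one. What remains is $(\max_jB_j,\max_jB_j)$.

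In case 3, the round is $(a,b)=(\sum_ja_j,\sum_jb_j)$. If Bob wins this round, he wins the campaign by saving everything for his last move. Suppose Alice wins it by moving to $\mathbf s^*$. In the campaign she waits until the last round. If Bob has spent $b'$ by then, the society is within $a+b'$ swaps of $\mathbf s^*$, and she moves to within $b'$ swaps of $\mathbf s^*$. Bob has $b-b'$ left, so the final society is within $b$ swaps of $\mathbf s^*$, and $p$ wins. ∎

**Remark.** In cases 1 and 2, Alice can also compute her next move in FPT time. She collapses all rounds after the current one and solves a campaign of two rounds.

## 5 Hard Campaigns via Pile Games

**Theorem 5.** *In each of the following cases there is a constant $m$ for which Borda Campaigning with $m$ candidates is PSPACE-complete.*

1. *There are $k$ bribers with common budgets, for any fixed $k\ge3$.*
2. *There are two bribers, and all $a_j,b_j$ lie in $\{B,2B\}$, where $B$ is part of the input.*

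### 5.1 Formulating Pile Games as Elections

**Theorem 6.** *For every nested shape there are constants $m$ and $K$ with the following property. Suppose we are given a game of that shape whose volume and total capacity are less than $R$, and an integer $b^*\ge KR$. Then one can compute in polynomial time a society with $m$ candidates and $O(b^*)$ voters such that the Borda campaign, with the game's schedule followed by $b^*$, has the same winner as the game.*

**Remark.** Every clause gets a rival candidate. The cost of making that rival catch up with $p$ in the last move is the maximum of two linear functions, which yields the two disjuncts. Two further rivals, the guards, ensure that the first briber to depart from the pile game gains nothing by it.

*Proof of Theorem 6.* Let $\mathbf x^0$ be the start position. Let the clauses be $x(S_j)\le t_j\vee x(S'_j)\le t'_j$ for $j\in[H]$. We may assume that $H\ge1$ and that all thresholds lie in $[-1,R-1]$. Let $\Delta$ be the sum of Alice's entries minus the sum of Bob's entries in the schedule of the pile game. Hidden constants depend only on the shape.

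**The token game.** We pass through an auxiliary game with a set of *rivals*. Each *token* has a class $\pi$ and a position $\xi\in\mathbb Z$. For a rival $c$, its *$c$-height* is $\xi+o_{\pi c}$, where the *offsets* $o_{\pi c}$ of each class are pairwise distinct integers. Let $N_c(\eta)$ be the number of tokens with $c$-height at least $\eta$. A superscript $0$ denotes an initial value.

The schedule is that of the campaign. Each unit of Alice's budget must be spent on moving a token one step up, and each unit of Bob's on moving a token one step down. Alice wins if at the end $N_c(1)>T_c$ for every rival $c$. The thresholds $T_c$ are chosen below.

The rivals are $c_1,\dots,c_H$ and two *guards* $\gamma_1,\gamma_2$. They have the following parameters.

| rival $c$ | $\lambda_c$ | $\alpha_c$ | $\alpha'_c$ |
|---|---|---|---|
| $c_j$ | $H+3+j$ | $t_j-x^0(S_j)$ | $t'_j-x^0(S'_j)$ |
| $\gamma_1,\gamma_2$ | $3$ | $-1$ | $0$ |

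Note that $|\alpha_c|,|\alpha'_c|\le R$. There is a class for each pile, and there are two *escape* classes. We specify their offsets by listing the heights of position $1$.

| class | $\gamma_1$ | $\gamma_2$ | $c_j$ | initial tokens |
|---|---|---|---|---|
| pile $i$ | $1$ | $2$ | $-j$ if $i\in S_j$; $\lambda_{c_j}$ if $i\in S'_j\setminus S_j$; otherwise $3+j$ | $x^0_i$ at position $1$, and $n_i-x_i^0$ at position $0$ |
| escape 1 | $3$ | $1$ | $3+j$ | $R$ at position $0$ |
| escape 2 | $1$ | $3$ | $3+j$ | $R$ at position $0$ |

Each rival $c$ also has a *private* class. In it, $c$ has offset $0$, and the other rivals have offsets $-\lambda_c,-\lambda_c-3,-\lambda_c-6,\dots$. This class has $3R$ tokens at position $\lambda_c$, another $3R$ at position $\lambda_c-1$, and $P_c$ at position $1$. In every class the offsets are distinct.

Set
$$T_c=N_c^0(\lambda_c)-\alpha_c+\alpha'_c .$$
This is positive and does not depend on the numbers $P_{c'}$. The private tokens ensure that
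$$N_c^0(\lambda_c-1)\ge T_c+R,\qquad N_c^0(\lambda_c+1)\le T_c-R.\tag{5}$$
Let $F_c=\sum_{\eta=1}^{\lambda_c-1}(N_c(\eta)-T_c)$. Each of the $P_c$ tokens has $c$-height $1$ and no other positive height. So $F_c^0=P_c+O(R)$, where the second term is independent of all $P_{c'}$. Choose $P_c$ so that
$$F_c^0+\Delta=b^*+1+\alpha'_c.\tag{6}$$
For large enough $K$, we have $R\le P_c=O(b^*)$.

**Bob's last move.** The *edge* $(\pi,\xi)$ joins positions $\xi-1$ and $\xi$ of class $\pi$. Its heights are those of position $\xi$. We call $(\pi,1)$ the *main edge* of $\pi$.

For a set $X$ of edges, let $f(X)$ be the number of up-steps minus the number of down-steps made so far across $X$. Let $X_c$ be the set of edges whose $c$-height is outside $[1,\lambda_c]$. Let $X'_c\supseteq X_c$ be the set of edges whose $c$-height is outside $[1,\lambda_c-1]$.

We claim that Alice wins from the position before Bob's last move if and only if every rival $c$ satisfies
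$$f(X_c)\le\alpha_c\ \vee\ f(X'_c)\le\alpha'_c.\tag{$*_c$}$$

The least number of steps with which Bob can achieve $N_c(1)\le T_c$ is
$$u_c=\sum_{\eta\ge1}(N_c(\eta)-T_c)^+.$$
Indeed, he must bring every $N_c(\eta)$ with $\eta\ge1$ down to at most $T_c$, and a step changes at most one of these numbers, by one. Conversely, it takes exactly $u_c$ steps to lower to height $0$ all tokens of positive height other than the $T_c$ highest.

Fewer than $R$ steps precede his last move. By (5), $N_c(\eta)-T_c$ is then positive for $\eta<\lambda_c$ and negative for $\eta>\lambda_c$. Hence
$$u_c=\max\{F_c,\ F_c+N_c(\lambda_c)-T_c\}.$$
The net number of up-steps over all edges is $\Delta$, so
$$F_c=F_c^0+\Delta-f(X'_c),$$
$$F_c+N_c(\lambda_c)-T_c=F_c^0+\alpha_c-\alpha'_c+\Delta-f(X_c).$$
With (6), this gives
$$u_c=b^*+1+\max\{\alpha'_c-f(X'_c),\ \alpha_c-f(X_c)\}.$$
Thus $u_c>b^*$ exactly when $(*_c)$ holds, which proves the claim.

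**The earlier moves.** Call the main edges of the pile classes *pile edges*. Call a move *honest* if it uses only pile edges. While all moves are honest, let $x_i$ count the tokens of pile class $i$ at position $1$. Honest moves are then exactly the moves of the pile game that respect the capacities.

The edge of pile $i$ lies in $X_{c_j}$ exactly when $i\in S_j$, and in $X'_{c_j}$ exactly when $i\in S'_j$. So during honest play, $(*_{c_j})$ is clause $j$. No pile edge lies in $X'_\gamma$ for a guard $\gamma$, so $(*_\gamma)$ holds during honest play.

Consider the position after the first dishonest move.

*(i) If the move is Alice's, then $(*_\gamma)$ fails for some guard $\gamma$.* An edge outside $X'_{\gamma_1}\cup X'_{\gamma_2}$ has both guard heights in $\{1,2\}$. The two guard offsets differ by $2$ in escape classes and by at least $3$ in private classes. So such an edge is a pile edge. Hence $f(X'_\gamma)\ge1$ for some guard $\gamma$, while $f(X_\gamma)\ge0$.

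*(ii) If the move is Bob's, then $f(X_\gamma)\le-1$ for some guard $\gamma$.* An edge outside $X_{\gamma_1}\cup X_{\gamma_2}$ has both guard heights in $[1,3]$. It is therefore a pile edge, the edge just above a pile edge, or the main edge of an escape class. Bob cannot use the last two kinds, because no token is above them.

Suppose Alice wins the pile game. She follows her strategy honestly, and all conditions $(*_c)$ hold after each of her moves. If Bob makes a dishonest move before his last one, take a guard $\gamma_i$ as in (ii). She spends all her remaining steps on the main edge of escape class $i$. This edge is not in $X_{\gamma_i}$, so $f(X_{\gamma_i})\le-1$ remains true. For $c\ne\gamma_i$ it is not in $X'_c$, so neither $f(X_c)$ nor $f(X'_c)$ increases after her last honest move. All conditions therefore hold before Bob's last move, and she wins.

Suppose Bob wins the pile game. He follows his strategy honestly. Eventually Alice violates a clause or moves dishonestly. In either case, using (i), some $(*_c)$ fails after her move. Until his last move, Bob now uses only the main edge of the private class of $c$. This edge is not in $X'_c$, so neither $f(X_c)$ nor $f(X'_c)$ decreases. Thus $(*_c)$ still fails before his last move, and he wins.

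Both strategies draw on a supply of at least $R$ tokens during fewer than $R$ steps, so an untouched token is always available. Hence the token game and the pile game have the same winner.

**Inert tokens.** Call a token of a new class *inert* if its guard offsets differ by at least $3$ and, for every $c$, its initial $c$-height is outside $[1,\lambda_c]$. Whenever we add an inert token, we increase $T_c$ by one for each $c$ for which its height is positive.

This leaves $N_c^0(\eta)-T_c$ unchanged for all $\eta\in[1,\lambda_c+1]$. It also does not affect (i) or (ii). The analysis above therefore remains valid after adding any number of inert tokens.

**From tokens to votes.** Let $L$ be a sufficiently large constant and put $m=2L+1$. The candidates are $p$, the rivals, and *dummies*. For each class $\pi$, arrange the candidates other than $p$ in places $-L+1,\dots,L$, numbered from the bottom, with rival $c$ in place $1-o_{\pi c}$. For $\xi\in[-L,L]$, the vote $\sigma_\pi(\xi)$ inserts $p$ above exactly the places up to $\xi$. Each token becomes a voter with the corresponding vote. Conversely, any vote can be regarded as a token of a suitable new class.

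Let $\psi(\eta)=\eta$ for $\eta\ge1$ and $\psi(\eta)=\eta-1$ for $\eta\le0$. Define the *$c$-height of a vote* as the integer $\eta$ with
$$\psi(\eta)=\operatorname{rank}(c)-\operatorname{rank}(p).$$
Then $\sigma_\pi(\xi)$ has $c$-height $\xi+o_{\pi c}$. Any swap changes each height by at most one, including a swap of $p$ with $c$.

The margin over $c$ is the sum of $\psi(c\text{-height})$ over all voters. Define the *token margin* $M_c$ as the same sum over all tokens. It equals the sum of the $c$-heights, minus the number of tokens, plus $N_c(1)$. At the end of every play of the token game we therefore have
$$M_c=M_c^0+\Delta-b^*+N_c(1)-N_c^0(1).$$
We will add inert tokens so that
$$M_c^0=N_c^0(1)-T_c-\Delta+b^*\tag{7}$$
for every rival. Then the final token margin is $N_c(1)-T_c$, and Alice wins a play of the token game exactly when all final token margins are positive.

Inert tokens do not change the right-hand side of (7). Fix a vote $\sigma^*$ that ranks $p$ first and has at least $2H+4$ consecutive dummies directly above each rival. Add at least $R+b^*$ copies of $\sigma^*$. Take enough of them that every rival margin is at least its target in (7) and every dummy margin exceeds $2(R+b^*)$.

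To lower the margin over a rival $c$ by one, add two votes. One is the reverse of $\sigma^*$. The other is $\sigma^*$ with $c$ swapped with the dummy above it. This pair changes no other rival margin and lowers no dummy margin. All the added votes are inert, and $O(b^*)$ of them achieve (7). Since a swap changes a margin by at most two, $p$ beats every dummy in every play of the campaign.

**Transferring strategies.** Suppose Alice wins the token game. Her strategy above uses only main edges, so she never moves a token to a position above $L$. During the campaign she simulates a play of the token game. For each voter $v$, with class $\pi$ and simulated position $\xi_v$, she maintains an integer $\zeta_v\in[-L,L]$ with $\zeta_v\ge\xi_v$ such that
$$\text{the vote of }v\text{ is within }\zeta_v-\xi_v\text{ swaps of }\sigma_\pi(\zeta_v).\tag{8}$$
Initially $\zeta_v=\xi_v$. She treats each swap by Bob in the vote of $v$ as a down-step of token $v$. She treats each unused unit of his budget as an arbitrary down-step. When her strategy moves token $v$ up, she does the following.

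- If $\zeta_v>\xi_v$, she makes one swap toward $\sigma_\pi(\zeta_v)$, or none if the vote already equals it.
- If $\zeta_v=\xi_v$, the vote is $\sigma_\pi(\xi_v)$. She swaps $p$ upward and increases $\zeta_v$ by one.

All these operations preserve (8). By (8), the $c$-height of each vote is at least
$$\zeta_v+o_{\pi c}-(\zeta_v-\xi_v),$$
which is the $c$-height of its token. Since $\psi$ is increasing, every final rival margin is at least the token margin. So $p$ wins.

Suppose Bob wins the token game. Before his last move he uses only main edges. In his last move he lowers tokens to $c$-height $0$ for some $c$, that is, to position $-o_{\pi c}\ge-L$. He spends any remaining steps on untouched copies of $\sigma^*$. So he never moves a token to a position below $-L$.

He uses the mirror image of Alice's simulation: he keeps $\zeta_v\le\xi_v$, with the vote within $\xi_v-\zeta_v$ swaps of $\sigma_\pi(\zeta_v)$. Every final rival margin is then at most the token margin, so $p$ does not win. ∎

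**Remark (Condorcet).** Theorem 6, and with it all our hardness results, also holds when $p$ must beat every other candidate by a strict majority. Only the padding changes.

Let $n$ be the number of voters. Each copy of $\sigma^*$ raises $2T_c+1-n$ by one for every rival. Add at least $R+b^*$ copies, until $n$ is odd, these numbers are nonnegative, and $p$ beats each dummy by more than $2(R+b^*)$ votes. Now consider the reverse of $\sigma^*$ together with $\sigma^*$ with $c$ moved to the top. This inert pair lowers $2T_c+1-n$ by two. It changes neither the corresponding numbers of the other rivals nor the lead of $p$ over any dummy.

We can thus reach $n=2T_c+1$ for all $c$. Then $N_c(1)>T_c$ says that a majority has positive $c$-height, that is, prefers $p$ to $c$. Strategies transfer by the same comparison of heights.

### 5.2 Choosing the Budgets

We first combine the three constructions.

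**Corollary 7.** *Fix a machine and $\varphi\ge1$. There is a constant $m$ such that the following holds for every sufficiently large constant $K$. Each $U$-bounded program with $U\ge2q$ has the same winner as a Borda campaign with $m$ candidates and $\ell+1$ rounds. The first $2\ell-1$ budgets are given by (1). If $\Omega$ is their sum, the last three are $K\Omega$, $K^2\Omega$, and $K^5\Omega$. All budgets are multiples of $U$, and there are $O(\Omega)$ voters. The society is computable in polynomial time from $\mathbf v_0$, $e_1$, $U$, $\Omega$, and the alternating sum of the budgets.*

*Proof.* Apply Theorem 1, then Lemma 2 with $b=K\Omega$ and $a=K^2\Omega$, and then Theorem 6 with $R=K^4\Omega$ and $b^*=KR$. These constructions use the program and the schedule only through the listed quantities. ∎

*Proof of Theorem 5.* For constant $m$, a move is described by constantly many integers of polynomial length, which say how many voters change from each vote to each other vote. The game can thus be solved in alternating polynomial time, and it lies in PSPACE [3].

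For hardness we reduce from quantified subset sum, which is PSPACE-complete [15, 7]. Given nonnegative integers $w_1,\dots,w_n,T$ in binary and quantifiers $Q_i\in\{\exists,\forall\}$, it asks whether
$$Q_1z_1\in\{0,1\}\ \cdots\ Q_nz_n\in\{0,1\}:\quad\sum_iz_iw_i=T.$$
We use a machine with two counters $(u,y)$, initially zero, and five instructions.

- Two instructions replace $y$ by $2y$ and by $2y+1$, respectively.
- The instruction $\exists$ requires $\mathbf v'=\mathbf v''\in\{(u,0),(u+y,0)\}$.
- The instruction $\forall$ requires $\mathbf v'=(u,0)$ and $\mathbf v''=(u+y,0)$.
- The test requires $u=y$ and leaves the counters unchanged.

For each $i$, the program loads $w_i$ into $y$ bit by bit and executes $Q_i$. Finally it loads $T$ and executes the test. Alice wins exactly when the sentence is true. The program is $U$-bounded for every $U\ge T+\sum_iw_i$, and we also take $U\ge10$.

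**Common budgets.** Apply Corollary 7 with $\varphi=4k$, with $K\ge k$, and with $U$ a multiple of $k-2$. All numbers have polynomial length. By (2), $h_j\le2g_j$, so for $j<\ell$,
$$b_j\ge A\varphi g_j\ge2kAh_j\ge ka_j.$$
The last two rounds also satisfy $b_j\ge ka_j$, because $K\ge k$. Thus every round $(a,b)$ has $b\ge(k-1)a$, and both entries are multiples of $k-2$.

We replace each such round by rounds with common budgets. Begin with $(a,(k-1)a)$. Suppose the rounds written so far are equivalent to $(a,b')$, where $b'<b$ and $k-2$ divides $b-b'$. Append the round $(B,(k-1)B)$ with
$$B=\min\left\{b',\ \frac{b-b'}{k-2}\right\}.$$
By Lemma 3, the result is equivalent to $(a,\ b'+(k-2)B)$. Each step either reaches $b$ or at least doubles $b'$. So $O(\log b)$ rounds suffice.

**Two budget values.** Apply Corollary 7 with $\varphi=1$, and put $B=U$. Every budget has the form $iB$ with $2\le i=O(\ell^2)$. Replace it by the sequence $2B,B,2B,\dots,B,2B$ containing $i-1$ entries $2B$. By Lemma 3, this sequence is equivalent to the single entry $iB$. The new schedule has polynomial length. ∎

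## 6 Other Encodings

### 6.1 Succinct Schedules

Theorem 4 handles exponentially many rounds with constant budgets. Budgets that grow linearly behave very differently. A *linear block* is a sequence of rounds in which $a_j$ and $b_j$ are arithmetic progressions. It is given by its first terms, differences, and length, all in binary.

**Theorem 8.** *There is a constant $m$ for which Borda Campaigning with $m$ candidates, two bribers, and a schedule given as three linear blocks is EXPTIME-complete. In particular, it has no polynomial-time algorithm.*

*Proof.* There are at most exponentially many societies and rounds, so backward induction takes exponential time.

For hardness, fix a one-tape alternating Turing machine that decides an EXPTIME-complete language in polynomial space [3]. We may assume that every nonhalting configuration has two successors, possibly equal, and that every branch halts within exponential time. Let the tape alphabet be $[0,\beta-1]$, with blank $0$.

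Encode a configuration by three counters. One holds the state and the scanned symbol. The other two, $u$ and $y$, hold the tape to the left and to the right of the head in base $\beta$, with the least significant digits nearest the head. Writing $\delta$ and moving right onto a symbol $\delta'$ is expressed by $u'=\beta u+\delta$ and $y=\beta y'+\delta'$. Left moves are symmetric. So both successor relations are Boolean combinations of linear equations.

Our counter machine has one instruction. In an existential configuration it requires $\mathbf v'=\mathbf v''$ to be a successor. In a universal configuration it requires $\mathbf v',\mathbf v''$ to be the two successors. In an accepting configuration it requires $\mathbf v'=\mathbf v''=\mathbf v$, and in a rejecting configuration it is false.

Let $\mathbf v_0$ encode the initial configuration, and let $\ell$ exceed the running time. Alice wins exactly when the input is accepted. Both $\ell$ and a suitable bound $U$ have polynomially many bits.

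Apply Corollary 7 with $\varphi=1$. Then $h_j=(G+j-1)U$, so the first $\ell-1$ rounds form one linear block. The last two rounds form one block each. The sums needed to compute the society are sums of arithmetic progressions, so the reduction takes polynomial time. ∎

### 6.2 Explicit Voters

If the $n$ voters are listed one by one, there are at most $(n+1)^{m!}$ societies, and backward induction is polynomial for constant $m$. So Theorem 5 needs binary voter counts, unless P = PSPACE. Listing the voters does not, however, restore fixed-parameter tractability, unless FPT = W[1].

**Theorem 9.** *Borda Campaigning with two bribers and individual budgets is W[1]-hard parameterized by $m$, even if voters and rounds are listed explicitly and budgets are written in unary.*

*Proof.* We reduce from the W[1]-hard problem of deciding whether a graph on $[n]$ has an independent set of size $z$. The machine depends only on $z$. It has counters $u_1,\dots,u_z,y_1,y_2$, initially zero, and four instructions.

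- Two instructions increment $y_1$ and $y_2$, respectively.
- The guess lets Alice choose new values $1\le u_1<\dots<u_z\le y_1$. It resets $y_1$ and $y_2$.
- The test is false if both $y_1$ and $y_2$ occur among $u_1,\dots,u_z$. Otherwise it resets $y_1$ and $y_2$.

All four require $\mathbf v'=\mathbf v''$. The program raises $y_1$ to $n$ and guesses. Then, for each edge, it loads the two endpoints and tests. Alice wins exactly when the independent set exists.

The program has length $\ell=O(n^3)$ and is $U$-bounded for $U=n+8$. Apply Corollary 7 with $\varphi=1$. The number of candidates depends only on $z$. All budgets and the number of voters are $O(\ell^2U)$, with constants computable from $z$. This is a parameterized reduction. ∎

## 7 Discussion and Outlook

Both conjectures of [13] hold. With constant or transferable-in-time budgets, a campaign of any length is a single round in disguise. With expiring budgets that vary, constantly many candidates suffice to simulate alternating computation. We mention two directions that remain open.

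**Few candidates and other rules.** Our constant $m$ is large, partly because Lemma 2 converts a formula to conjunctive normal form, and we have not tried to reduce it. We do not know the complexity for three or four candidates. Theorem 6 relies on the distance between $p$ and each rival within a vote, and we do not know whether it has an analogue for Plurality.

**Decreasing budgets.** A schedule to which Lemma 3 no longer applies first increases and then decreases. The schedules of Corollary 7 are increasing, and the simulation depends on each move being larger than the last. It is open whether Borda Campaigning with constantly many candidates is hard when the budgets decrease from move to move.
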